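\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}

\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cR{\mathcal{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\1{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\op{\mathrm{op}}

\title[Separating SGD from its diffusion approximation]
{A sample complexity separation between multi-pass Stochastic Gradient Descent and its diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

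\begin{abstract}
Stochastic Gradient Descent (SGD) is usually analyzed through one of three surrogates: gradient flow, one-pass SGD, or a diffusion with matching drift and covariance. We prove that all three can fail at once to predict its sample complexity, by a factor close to the dimension $d$.

We consider a single neuron with Gaussian inputs and a saturating activation of gain $R$. Let $J$ be the learning rate in units of the inverse curvature of one sample's loss. For $1\le J\ll\min(R,d^{1-\delta})$, we show that multi-pass SGD needs $dR/J$ samples, up to factors $R^{o(1)}$. Its sample complexity is thus inversely proportional to its learning rate. In contrast, if $n\ll dR/\log^2R$, then gradient flow and the diffusion approximation remain at their initialization for all time, under every learning rate schedule, and one-pass SGD learns nothing. For $R=d$, SGD recovers the teacher from $d^{1+\delta}$ samples, while each surrogate requires $d^{2-o(1)}$.
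\end{abstract}

\maketitle

\section{Introduction}

Most of what is known about Stochastic Gradient Descent (SGD) \cite{RM51} in non-convex landscapes is obtained by replacing it with a simpler process. In this work we ask whether the replacement can change the number of samples needed for learning. We study a single neuron trained on $n$ samples from a single-index model, with empirical risk
\begin{equation}\label{eq:risk}
\cR(\theta)=\sum_{i=1}^n L_i(\theta),\qquad L_i(\theta)=L(R\,x_i^\top\theta,\,y_i),\qquad \theta\in\R^d .
\end{equation}
The main example is $L(u,y)\propto(\sigma(u)-y)^2$, where $y=\operatorname{sign}(x^\top\theta^*)$ and $\sigma$ is a sigmoid equal to $\pm1$ outside $[-1,1]$. The gain $R$ is large. One may regard \eqref{eq:risk} as a smoothed classification error with bandwidth $1/R$, as used in \cite{Hor92,DKTZ20}. Equivalently, it is a neuron of gain one whose initialization has been scaled up by $R$.

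Three replacements for SGD are in common use.
\begin{enumerate}[1.]
\item \emph{Gradient flow} on $\cR$ discards both the step size and the sampling noise. Its high-dimensional limit was established in \cite{CCM21}.
\item \emph{One-pass SGD} keeps both, but uses a fresh sample in each step \cite{SS95,BGJ21}.
\item The \emph{Stochastic Modified Equation} (SME) \cite{LTE17} keeps the training set and matches the first two moments of the updates. In high dimensions, diffusions of this kind predict the risk of SGD exactly even at large learning rates, both for multi-pass least squares \cite{PPAP25} and for one-pass training of multi-index models \cite{CPPS24}.
\end{enumerate}

Fan and Wang \cite{FW26} recently connected these descriptions through dynamical mean-field theory (DMFT), for $n\asymp d$ and a bounded number of epochs. In their limit, SGD and SME differ only in a scalar driving process, which is Poisson for SGD and Brownian for SME. Their simulations suggest that this can lead the two to optima of different statistical quality, and they leave open how such long-time differences can be understood. We show that the difference can be that between nearly exact recovery and random guessing, and that it changes the exponent of the sample complexity.

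\subsection{Summary of results}

For learning rate $\eta$ and batch size $\kappa$, set $J=\eta R^2/\kappa$. Up to a constant, this is the largest distance by which one sample's update can move its own pre-activation $Rx_i^\top\theta$.

\begin{enumerate}[1.]
\item If $n\ll dR/((1+J)\log^2R)$, then SGD never leaves a small neighborhood of its initialization (Theorem \ref{thm:freeze}). Gradient flow and SME obey the same bound with $J=0$, \emph{whatever their learning rate}. One-pass SGD also fails for $n\ll dR/\log^2R$, at every learning rate.
\item If $1\le J\ll\min(R,d^{1-\delta})$ and $n\ge R^\delta\cdot dR/J$, then plain single-sample SGD reaches correlation $1-\eps$ with $\theta^*$ in $O(d/\eta)$ steps (Theorem \ref{thm:learn}). Here $\delta,\eps>0$ are arbitrary, so the two bounds match up to $R^{o(1)}$.
\item If $R=d$ and $d^{1+\delta}\le n\ll d^2/\log^2d$, then SGD followed by gradient flow converges to a critical point of $\cR$ with correlation $1-\eps$. From the same initialization, SME and gradient flow converge to critical points with correlation $o(1)$ (Corollary \ref{cor:sep}).
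\item The gain $R$ may also be a large constant. The theorems then separate the Poisson and Brownian DMFT systems of \cite{FW26} over all time horizons (Section \ref{sec:dmft}).
\end{enumerate}

\subsection{Related literature and technical innovations}

The limits of diffusion models for SGD have been studied from several directions. Li, Malladi and Arora \cite{LMA21} give a testable necessary condition for their validity. Mohtashami, Jaggi and Stich \cite{MJS22} construct a one-dimensional objective on which a large step escapes a local minimum, while small steps with additive noise of any size do not reach the optimum. Zhao et al.\ \cite{ZZD26} exhibit a setting in which population gradient flow adapts and online SGD does not. Statistical advantages of SGD over gradient descent, and of large over small learning rates, are proved for specially constructed distributions in \cite{AKL21} and \cite{LWM19}. Advantages of data reuse in single-index models appear in \cite{DTA24,LOSW24,KJW26}, and a DMFT limit for SME was also derived in \cite{NI26}. We are not aware of an earlier separation in sample complexity between SGD and its SME.

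Two earlier ideas inform our interpretation. Zhang and Martiniani \cite{ZM24} describe SGD on particle packings in terms of an absorbing-state transition. Mussmann and Liang \cite{ML18} show that updating on fresh samples near the decision boundary performs gradient descent on the classification error.

The proofs must address two difficulties.
\begin{itemize}
\item \emph{Control for all times and all learning rates.} Write $\theta^t-\theta^0$ as a combination of the $x_i$. The coefficient of $x_i$ moves only while sample $i$ is unsaturated, so it is bounded by the running maximum of the interference from the other samples. We close this loop with a maximal inequality that holds simultaneously for all sparse monotone paths (Lemma \ref{lem:max}). Its proof combines the dyadic decomposition of the Rademacher--Menshov theorem with the block decomposition of compressed sensing \cite{CRT06}.

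\item \emph{Learning without concentration of the gradient.} In the regime of the separation, only about $n/R\ll d$ samples have non-zero gradient at any time, so uniform convergence fails. SGD also runs for up to order $R^{1-\delta}$ epochs on losses of curvature $R^2$, which rules out Gr\"onwall comparisons of trajectories. We instead reveal a sample only when it is first selected while unsaturated. The unrevealed samples remain exactly independent, with an explicit law. The main step is to show that the revealed samples do not accumulate at the decision boundary, and this is done by an induction over scales (Lemma \ref{lem:repeat}). As in \cite{PPAP25,FW26}, we embed SGD in Poisson time.
\end{itemize}

\subsection*{Notational conventions}
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|a\|_{(s)}$ for the Euclidean norm of the $s$ entries of $a$ that are largest in magnitude. For a path $X$, we write $X^*=\sup_t|X^t|$ coordinatewise. The notation $a\lesssim b$ means $a\le Cb$, where $C$ does not depend on $n,d,R,J$. All $o(1)$ terms refer to $d\to\infty$.

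\section{Main results}

\subsection{Model and dynamics}

The samples $(x_i,y_i)$ are i.i.d., with $x_i\sim\cN(0,\Id/d)$. The conditional law of $y_i$ given $x_i$ is a fixed function of $x_i^\top\theta^*$. We measure learning by the correlation
\[
r(\theta)=\frac{\theta^\top\theta^*}{\|\theta\|\|\theta^*\|}.
\]
For $y=\operatorname{sign}(x^\top\theta^*)$, the test classification error of $\theta$ is $\pi^{-1}\arccos r(\theta)$.

\medskip
{\bf SGD.} With independent uniform batches $S_k\subset[n]$ of size $\kappa$, the iterates are
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\frac{\eta}{\kappa}\sum_{i\in S_k}\nabla L_i(\theta_k),\qquad\theta_0=\theta^0 .
\end{equation}
One-pass SGD is instead the recursion $\theta_k=\theta_{k-1}-\eta_k\nabla L_k(\theta_{k-1})$ for $k=1,\ldots,n$, where $\eta_k\ge0$ may depend on the first $k$ samples.

\medskip
{\bf SME.} For a schedule $\bar\eta^t\ge0$, a batch parameter $\bar\kappa\in(0,\infty]$ and independent Brownian motions $b_i$, the SME in the form used by \cite{FW26} is
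\begin{equation}\label{eq:sme}
\d\theta^t=-\bar\eta^t\,\nabla\cR(\theta^t)\,\d t+\frac{\bar\eta^t}{\sqrt{\bar\kappa}}\sum_{i=1}^n\nabla L_i(\theta^t)\,\d b_i^t .
\end{equation}
Gradient flow is the case $\bar\kappa=\infty$. Our lower bound treats \eqref{eq:sgd} and \eqref{eq:sme} together.

\begin{defi}\label{def:process}
Consider a filtered probability space satisfying the usual conditions, on which the data are $\cF_0$-measurable. A \emph{gradient process of jump size $J\ge0$} is any c\`adl\`ag adapted solution of
\[
\d\theta^t=-\sum_{i=1}^n\nabla L_i(\theta^{t-})\,\d z_i^t .
\]
Here each $z_i$ is the sum of a non-decreasing adapted c\`adl\`ag process with jumps at most $J/R^2$ and a continuous local martingale. These $n$ martingales have zero cross-variations.
\end{defi}

SGD, embedded at integer times, has jump size $\eta R^2/\kappa$. This remains true for any adaptive choice of the batches. SME and gradient flow have jump size $0$ for every schedule, including schedules that depend on the data and the trajectory.

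\subsection{Model assumptions}

The following are assumed throughout.

\begin{asp}[Scaling and initialization]
As $d\to\infty$, we have $d\le n\le d^{C_0}$ and $2\le R\le d^{C_0}$ for some constant $C_0$. The vectors $\theta^0,\theta^*$ are deterministic, have norm $\sqrt d$, and satisfy $r(\theta^0)=o(1)$.
\end{asp}

A uniformly random initialization is covered by conditioning on it.

\begin{asp}[Saturating loss]\label{asp:loss}
The loss $L$ is measurable, does not depend on $d$, and satisfies the following.
\begin{enumerate}[(a)]
\item For each $y$, the map $u\mapsto L(u,y)$ is continuously differentiable, monotone and $1$-Lipschitz. It is constant on $(-\infty,-1]$ and on $[1,\infty)$.
\item The function $\lambda(w)=\E[L(-1,y)-L(1,y)\mid x^\top\theta^*=w]$ is non-decreasing and non-constant.
\end{enumerate}
\end{asp}

For example, let $\sigma$ be a smooth non-decreasing sigmoid equal to $\pm1$ outside $[-1,1]$. After normalization, part (a) holds for the squared loss $(\sigma(u)-y)^2$ with $y\in\{\pm1\}$, and for the correlation loss $-y\sigma(u)$ with $y\in[-1,1]$. In both cases $\lambda(w)$ is a positive multiple of $\E[y\mid x^\top\theta^*=w]$. Part (b) therefore holds for noiseless, logistic and probit labels.

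\subsection{Freezing below the threshold}

\begin{thm}\label{thm:freeze}
For $J\ge0$, set
\[
\zeta_J=\frac{n(1+J)\log^2(eR)}{dR}.
\]
There is a universal constant $C$ for which the following hold.
\begin{enumerate}[(a)]
\item Let $\theta^t$ be any gradient process of jump size $J$ started at $\theta^0$. With probability at least $1-C\zeta_J-o(1)$, it converges as $t\to\infty$ and satisfies
\[
\sup_{t\ge0}\frac{\|\theta^t-\theta^0\|}{\sqrt d}\le\frac{1+J}{R}.
\]
\item For one-pass SGD with any learning rates, $\max_{k\le n}|r(\theta_k)|\le C\sqrt{\zeta_0}+o(1)$ with probability $1-o(1)$.
\end{enumerate}
\end{thm}

Since $(1+J)/R\le\zeta_J$, part (a) gives $\sup_t|r(\theta^t)|\to0$ in probability whenever $\zeta_J\to0$. The proof does not use Assumption \ref{asp:loss}(b).

\subsection{Learning above the threshold}

\begin{thm}\label{thm:learn}
Fix $\delta,\eps\in(0,1)$. There are constants $\beta_0,\tau_*>0$, depending only on $\delta$, $\eps$, the loss and the label model, such that the following holds. Suppose that
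\[
1\le J\le\min(\beta_0R,\;d^{1-\delta}),\qquad n\ge R^\delta\cdot\frac{dR}{J}.
\]
Then SGD \eqref{eq:sgd} with $\kappa=1$ and $\eta=J/R^2$ satisfies, with probability $1-o(1)$,
\[
r(\theta_k)\ge1-\eps\quad\text{at }k=\lfloor\tau_*d/\eta\rfloor .
\]
\end{thm}

Combining the two theorems gives the separation.

\begin{cor}\label{cor:sep}
Fix $\delta,\eps\in(0,1)$. Let $R=d$, and suppose that $n\ge d^{1+\delta}$ and $n=o(d^2/\log^2d)$. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}[(a)]
\item Single-sample SGD with $\eta=d^{-1-\delta/2}$ has correlation at least $1-\eps$ after $\lfloor\tau_*d/\eta\rfloor$ steps, for a constant $\tau_*$. Gradient flow started from this iterate converges to a critical point of $\cR$ with correlation at least $1-\eps$.
\item For any $\bar\kappa\in(0,\infty]$ and any schedule $\bar\eta^t$, the solution of \eqref{eq:sme} converges and has $\sup_t|r(\theta^t)|=o(1)$. If $\int_0^\infty\bar\eta^t\d t=\infty$, its limit is a critical point of $\cR$.
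\item For any learning rates, all iterates of one-pass SGD have correlation $o(1)$.
\end{enumerate}
\end{cor}

\section{Discussion}

\subsection{The origin of the threshold}

We give an informal account. Set $\beta=J/R$, with $J\ge1$. An update moves $x_i^\top\theta$ by about $\beta$, so the samples initially at stake are those within $\beta$ of the decision boundary. There are about $\beta n$ of them.

If $\beta n\ll d$, these samples are nearly orthogonal. Each can be pushed into saturation with little effect on the others, and the dynamics stop. If $\beta n\gg d$, the updates disturb the remaining samples enough to bring new ones to the boundary, and the process sustains itself. Each update then gains about $\beta/d$ in correlation, so $d/\beta\ll n$ updates suffice. Almost all of them use a sample that has not contributed before.

A diffusion cannot overshoot in this way, because both the drift and the noise of a sample vanish once it saturates. Its learning rate changes the speed at which samples leave the unsaturated region, but not the distance they travel. The relevant count is then $n/R$ instead of $\beta n$.

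\subsection{The proportional regime}\label{sec:dmft}

Take $y=\tanh(x^\top\theta^*)$, the correlation loss with a smooth sigmoid, and independent uniform $\theta^0,\theta^*$. Let $R$ be a large constant and let $n/d\to\gamma$. This model satisfies the assumptions of \cite{FW26}. By their main theorem, the overlap $\theta^{t\top}\theta^*/d$ and the norm $\|\theta^t\|^2/d$ have deterministic limits after any fixed number $t$ of epochs. These are given by a Poisson-driven DMFT system for SGD and by a Brownian-driven system for SME.

Set $J=\beta_0R$, and suppose that $R^\delta/\beta_0<\gamma<cR/\log^2(eR)$ for a small universal $c$. By Theorem \ref{thm:learn}, the Poisson system reaches correlation $1-\eps$. The event of Theorem \ref{thm:freeze}(a) for SME has probability at least $1/2$, and the limit is deterministic. Hence the Brownian system has overlap at most $1/R$ in absolute value, at every time and for every schedule allowed in \cite{FW26}. The two systems are shown there to agree as $\gamma\to\infty$. Our results show that this agreement can require $\gamma\gtrsim R/\log^2R$.

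\subsection{Two-layer networks}

Consider a network $\sum_ja_j\sigma(Rx^\top\theta_j)$ with fixed second layer, trained on labels $\pm1$ with a decreasing margin loss such as the logistic loss. Under SME, each neuron is a gradient process of jump size $0$ for the loss proportional to $-\operatorname{sign}(a_j)\,y\,\sigma(u)$. Indeed, the remaining factors in its gradient are non-negative and can be absorbed into $\d z_i$. Theorem \ref{thm:freeze}(a) therefore applies to each neuron. At any width, the expected fraction of neurons that ever move by more than $\sqrt d/R$ is at most $C\zeta_0+o(1)$.

\section{Conclusion}

We have determined, up to factors $R^{o(1)}$, how the sample complexity of SGD on a saturating neuron depends on its learning rate. Gradient flow, one-pass SGD and SME all miss this dependence. The results compare dynamics on one given risk; the statistical problem itself can be solved from $O(d)$ samples by other methods. Three questions remain open.
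\begin{enumerate}
\item Our proofs use exact saturation. Does the same threshold hold for activations such as $\tanh$?
\item The lower bound depends on the size of the jumps and not on their randomness. We do not claim a separation from full-batch gradient descent with the same per-sample step. Does it also attain the threshold?
\item Is there a sharp transition in $nJ/(dR)$, without the factors $R^\delta$ and $\log^2R$?
\end{enumerate}

\appendix

\section{Geometry of sparse sets of samples}

Choose a sign $\mathsf s(y)\in\{\pm1\}$ with $\mathsf s(y)\,\partial_uL(\cdot,y)\le0$, and define
\[
v_i=\mathsf s(y_i)x_i,\qquad w_i=v_i^\top\theta^*,\qquad g_i(\theta)=|\partial_uL(Rx_i^\top\theta,y_i)|\in[0,1].
\]
Then
\begin{equation}\label{eq:grad}
-\nabla L_i(\theta)=R\,g_i(\theta)\,v_i,\qquad g_i(\theta)=0\text{ unless }|v_i^\top\theta|<1/R .
\end{equation}
Let $Z\in\R^{n\times d}$ have rows $v_i$, and let $G$ be $ZZ^\top$ with its diagonal set to zero. Define $\rho(k)=(k/d)\log(en/k)$, which is increasing on $[1,n]$. All constants in this appendix and the next are universal.

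\begin{lem}\label{lem:static}
There are constants $c_0,C$ and an event $\cE$ of probability $1-o(1)$, depending only on the data, on which $\|Z\|_\op^2\le9n/d$ and the following hold for every $k\in[n]$.
\begin{enumerate}[(a)]
\item $\|w\|_{(k)}^2\le Ck\log(en/k)$.
\item If $\rho(k)\le c_0$, then $\|Z_SZ_S^\top-\Id\|_\op\le1/2$ and $\|G_{S',S}\|_\op^2\le C\rho(k)$ whenever $|S|,|S'|\le k$.
\end{enumerate}
\end{lem}
\begin{proof}
The signs $\mathsf s(y_i)$ do not affect these norms. For $j\le d$, the singular values of a $j\times d$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. Applied to the transpose, this gives the bound on $\|Z\|_\op$.

There are at most $(en/k)^{2k}$ sets of the form $U=S\cup S'$. Take $t^2=6k\log(en/k)$, and note that $\sum_k(en/k)^{-k}=o(1)$. A union bound then gives $\|Z_UZ_U^\top-\Id\|_\op\lesssim\sqrt{\rho(k)}$ for all such $U$ and $k$. Removing the diagonal at most doubles the norm, which proves (b). Part (a) follows from the same union bound and $\P(\chi_k^2>t)\le2^{k/2}e^{-t/4}$.
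\end{proof}

In particular, $1/2\le\|v_i\|^2\le3/2$ on $\cE$ for large $d$. The next lemma strengthens part (b), by allowing each coordinate to be evaluated at a different point of a monotone path.

\begin{lem}[Maximal inequality]\label{lem:max}
Suppose that $\cE$ holds and $\rho(s)\le c_0$. Let $A^t\in[0,\infty)^n$ be non-decreasing in each coordinate, with a finite limit $A^\infty$ that has at most $s$ non-zero entries. Then
\[
\|(GA)^*\|_{(s)}^2\lesssim\rho(s)\,\|A^\infty\|^2 .
\]
\end{lem}
\begin{proof}
Normalize so that $\|A^\infty\|^2=s$, and hence $\|A^\infty\|_1\le s$. Fix a set $S$ with $|S|\le s$ and a time $t_i$ for each $i\in S$. We must show that $\sum_{i\in S}(GA^{t_i})_i^2\lesssim s\rho(s)$.

By linear interpolation, we may assume that $A$ is a continuous path from $0$ to $A^\infty$. Parametrize it by $t\in[0,1]$ so that $\sum_i(1+A_i^\infty)A_i^t$ is linear in $t$. Any increment $\Delta$ over an interval of length at most $2^{-j}$ then satisfies
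\begin{equation}\label{eq:incr}
\|\Delta\|_1+\|\Delta\|^2\le\sum_i(1+A_i^\infty)\Delta_i\le2s2^{-j}.
\end{equation}
Let $j_0=\lfloor\log_2s\rfloor$. The binary expansion of $t_i$ gives $A^{t_i}=\sum_{j=0}^{j_0}\Delta^{i,j}+\Delta^i$. Here $\Delta^{i,j}$ is either zero or one of the $2^j$ dyadic increments of level $j$, and $\|\Delta^i\|_1\le4$. Lemma \ref{lem:static}(b) gives $(G\Delta^i)_i^2\lesssim\rho(1)\le\rho(s)$, so the remainders contribute $O(s\rho(s))$.

Fix $j\le j_0$, a dyadic increment $\Delta$ of level $j$, and $k=\lceil s2^{-j}\rceil$. Sort the entries of $\Delta$ in decreasing order and split them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding block. By \eqref{eq:incr}, the norms of the blocks sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt k\le4\sqrt k$. Therefore
\[
\|(G\Delta)_{S'}\|^2\lesssim k\rho(k)\qquad\text{whenever }|S'|\le k.
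\]
Group the indices $i\in S$ with $\Delta^{i,j}\ne0$ according to the increment they use, and split each group into pieces of size at most $k$. There are at most $2^j+s/k\le2^{j+1}$ pieces, so
\[
\sum_{i\in S}(G\Delta^{i,j})_i^2\lesssim2^jk\rho(k)\lesssim(1+j)2^{-j}s\rho(s).
\]
The square roots of these bounds are summable in $j$, and the triangle inequality completes the proof.
\end{proof}

\section{Freezing of gradient processes}

We prove a statement that also allows the initialization to depend on the data.

\begin{prop}\label{prop:freeze}
Let $\theta^t$ be a gradient process of jump size $J$ with an $\cF_0$-measurable initial value. Set $K=1+J$ and $u_i^t=Rv_i^\top\theta^t$. Let $s\in[n]$ be such that $\varkappa=(s/d)\log^2(en/s)$ is smaller than a sufficiently small constant. Suppose that $\cE$ holds and that at most $s/2$ indices have $|u_i^0|\le2K$.

Then, with conditional probability at least $1-C\varkappa$ given $\cF_0$, the process converges and $\sup_t\|\theta^t-\theta^0\|\le K\sqrt d/R$. On the same event, each $g_i(\theta^{t-})$ has a finite integral against the non-decreasing part of $z_i$.
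\end{prop}
\begin{proof}
All expectations are conditional on $\cF_0$. By \eqref{eq:grad},
\[
R(\theta^t-\theta^0)=\sum_ic_i^tv_i,\qquad c_i^t=R^2\int_0^tg_i(\theta^{\tau-})\,\d z_i^\tau=A_i^t+M_i^t .
\]
Here $A_i$ is non-decreasing with jumps at most $J$, and the $M_i$ are continuous local martingales with zero cross-variations. Thus
\begin{equation}\label{eq:margin}
u_i^t=u_i^0+\|v_i\|^2c_i^t+(Gc^t)_i .
\end{equation}
Define
\[
f_i^t=\sup_{\tau\le t}|(Gc^\tau)_i|,\qquad V_t=\{i:|u_i^\tau|<1\text{ for some }\tau\le t\},\qquad T=\inf\{t:|V_t|>s\}.
\]
Up to and including time $T$, the vectors $A$ and $M$ are supported on $\bigcup_{t<T}V_t$. This set has at most $s$ elements.

\medskip
{\bf Step 1: Pathwise bounds.} Let $i\in V_t$. At the time $\inf\{\tau:|u_i^\tau|<1\}$ we have $c_i=0$ and $|u_i|\le1$. Hence \eqref{eq:margin} gives
\begin{equation}\label{eq:entry}
|u_i^0|\le1+f_i^t .
\end{equation}
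If $T<\infty$, then by right-continuity of $f$, more than $s$ indices satisfy \eqref{eq:entry} at $t=T$. More than $s/2$ of them have $|u_i^0|>2K$, and therefore $f_i^T>K$. Thus
\begin{equation}\label{eq:escape}
T<\infty\quad\Longrightarrow\quad\|f^T\|_{(s)}^2\ge sK^2/2 .
\end{equation}
Next, suppose that $c_i^t\ne0$, and let $\tau=\sup\{\tau'\le t:|u_i^{\tau'-}|<1\}$. Then $|u_i^{\tau-}|\le1$, and $c_i$ is constant on $[\tau,t]$. By \eqref{eq:margin} and \eqref{eq:entry}, $\|v_i\|^2|c_i^{\tau-}|\le2+2f_i^t$. Allowing for a jump at $\tau$, we obtain
\begin{equation}\label{eq:trap}
|c_i^t|\le J+4+4f_i^t .
\end{equation}

{\bf Step 2: Drift and quadratic variation.} Stop all processes at $T$, or earlier when $\sum_i(A_i+\langle M_i\rangle)$ first exceeds a large constant. All moments below are then finite. We omit the time index for terminal values, and set
\[
X=\E\|f\|_{(s)}^2,\qquad Y=\E\|c^*\|^2 .
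\]
By \eqref{eq:trap}, $Y\lesssim sK^2+X$. It\^o's formula for $c_i^2$, together with $A_i\le c_i^*+|M_i|$, gives
\[
\E\langle M_i\rangle\le\E(c_i^*)^2+2\,\E[c_i^*A_i]\le3\,\E(c_i^*)^2+2\big(\E(c_i^*)^2\;\E\langle M_i\rangle\big)^{1/2}.
\]
It follows that
\begin{equation}\label{eq:doob}
\sum_i\E\langle M_i\rangle\le9Y,\qquad\E\|A\|^2\le16Y .
\end{equation}

{\bf Step 3: Interference.} Lemma \ref{lem:max} and \eqref{eq:doob} give $\E\|(GA)^*\|_{(s)}^2\lesssim\rho(s)Y$. Now consider $N=GM$, for which $\langle N_i\rangle=\sum_lG_{il}^2\langle M_l\rangle$. By Lemma \ref{lem:static}(b),
\begin{equation}\label{eq:qv}
\max_{|S|\le s}\sum_{i\in S}\langle N_i\rangle\lesssim\rho(s)\sum_l\langle M_l\rangle,\qquad
\sum_{i=1}^n\langle N_i\rangle\lesssim\frac ns\,\rho(s)\sum_l\langle M_l\rangle .
\end{equation}
We use the good-$\lambda$ method of \cite{Bur73}. A continuous local martingale started at zero reaches $\pm x$ with quadratic variation at most $a$ with probability at most $2e^{-x^2/2a}$. Applying this after $|N_i|$ first reaches $x$ gives, for any $b>0$,
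\[
\P\big(N_i^*>2x,\ \langle N_i\rangle\le16x^2/b\big)\le2e^{-b/32}\,\P(N_i^*\ge x).
\]
Split according to the events $\{2x<N_i^*\le4x\}$ for $x\in2^{\Z}$, and apply Doob's inequality. This yields
\[
\E\big[(N_i^*)^2;\ (N_i^*)^2>b\langle N_i\rangle\big]\lesssim e^{-b/32}\,\E(N_i^*)^2\lesssim e^{-b/32}\,\E\langle N_i\rangle .
\]
Take $b=32\log(en/s)$. Then \eqref{eq:doob} and \eqref{eq:qv} give
\[
\E\|N^*\|_{(s)}^2\lesssim b\,\E\max_{|S|\le s}\sum_{i\in S}\langle N_i\rangle+\frac sn\sum_{i=1}^n\E\langle N_i\rangle\lesssim\varkappa Y .
\]

Altogether, $X\lesssim\varkappa Y\lesssim\varkappa(sK^2+X)$. For small $\varkappa$, this implies $X\lesssim\varkappa sK^2$ and $Y\lesssim sK^2$. By monotone convergence, these bounds and \eqref{eq:doob} also hold for the processes stopped only at $T$.

Markov's inequality and \eqref{eq:escape} now give $\P(T<\infty)\lesssim\varkappa$. On $\{T=\infty\}$, all $A_i$ and $\langle M_i\rangle$ have finite limits, so $\theta^t$ converges. On this event we also have $R^2\sup_t\|\theta^t-\theta^0\|^2\le\frac32\|c^*\|^2$. The right side exceeds $K^2d$ with probability $O(s/d)=O(\varkappa)$.
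\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freeze}]
We may assume that $\zeta_J$ is smaller than a small constant, since otherwise the claims are trivial. Let $s=\lceil8nK/R+\sqrt d\rceil$. Then $s\le n$ and $n/s\le R$, so $\varkappa\le8\zeta_J+o(1)$.

For (a), the number of indices with $|u_i^0|\le2K$ is binomial with mean at most $2nK/R\le s/4$. It is therefore at most $s/2$ with probability $1-o(1)$, and Proposition \ref{prop:freeze} applies.

For (b), take $K=1$. A non-zero step adds a multiple $cv_k$ to $R\theta$, at a point where $u=Rv_k^\top\theta$ has $|u|<1$. On $\cE$, it changes $\|R\theta\|^2$ by $c^2\|v_k\|^2+2cu\ge-2$. As long as $\|\theta_{k-1}\|^2\ge d/2$, step $k$ is non-zero with conditional probability at most $2/R$. With probability $1-o(1)$, at most $s$ non-zero steps therefore occur until this norm condition first fails. Since $d-2s/R^2\ge d/2$, it then never fails.

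Hence $\theta_k-\theta^0=\sum_ic_iv_i$ with at most $s$ non-zero terms, and $\|c\|\lesssim\|\theta_k-\theta^0\|\lesssim\|\theta_k\|$. Lemma \ref{lem:static}(a) gives
\[
|r(\theta_k)|\lesssim|r(\theta^0)|+\|w\|_{(s)}/\sqrt d\lesssim o(1)+\sqrt{\zeta_0}.\qedhere
\]
\end{proof}

\section{Learning by multi-pass SGD}

Throughout this appendix we work under the hypotheses of Theorem \ref{thm:learn}, and write
\[
h=\frac1R,\qquad\beta=\frac JR,\qquad D=\frac d\beta,\qquad\Gamma=\frac nD,\qquad\ell=\log\Gamma .
\]
The hypotheses imply
\begin{equation}\label{eq:params}
h\le\beta\le\beta_0,\qquad Dh=d/J\ge d^\delta,\qquad\Gamma\ge R^\delta\ge\beta_0^{-\delta},\qquad\log R+\log(n/d)\lesssim\ell .
\end{equation}
Constants may now depend on $\delta,\eps$ and the model, but not on $\beta_0$, which is chosen last. Taking $\beta_0$ small makes $\ell$ larger than any given constant. It also makes any fixed power of $\ell$ negligible against any fixed positive power of $\Gamma$.

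\subsection{Population estimates}

Let $m=\theta^\top\theta^*/d$ and $q=\|\theta\|^2/d$. Write $(v,w,g)$ for the quantities $(v_i,w_i,g_i)$ of a generic sample, and let $B(\theta)$ be the event $\{|v^\top\theta|<h\}$. Define
\[
F(m)=(2\pi)^{-1/2}\,\E[W\lambda(W)],\qquad W\sim\cN(0,1-m^2).
\]
By Assumption \ref{asp:loss}, $F$ is smooth and positive on $(-1,1)$. Let $\bar m_t$ solve $\bar m'=F(\bar m)$ with $\bar m_0=0$. Let $\tau_*<\tau_1$ be the times at which it reaches $1-\eps/2$ and $1-\eps/4$.

Let $\cK$ be the set of $\theta$ with $|m|\le1-\eps/8$ and $|q-1|\le\eps/16$. On $\cK$, the Gaussian pair $(x^\top\theta,x^\top\theta^*)$ is uniformly non-degenerate. We record three estimates, which hold uniformly over $\theta\in\cK$. First,
\begin{equation}\label{eq:P1}
\E[1+w^2;\,B(\theta)]\lesssim h .
\end{equation}

Second, if $\phi_{m,q}$ is the density of this pair, then
\[
R\,\E[g(\theta)w]=-\int_{-1}^1\int_\R\xi\;\E[\partial_uL(u,y)\mid x^\top\theta^*=\xi]\;\phi_{m,q}(hu,\xi)\,\d\xi\,\d u .
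\]
The right side is continuous in $(m,q,h)$, and it equals $F(m)$ at $q=1$, $h=0$. By compactness,
\begin{equation}\label{eq:P2}
R\,\E[g(\theta)w]-F(m)\to0\quad\text{uniformly as }(q,h)\to(1,0).
\end{equation}

Third, for $\|\theta'\|\ge\sqrt d/2$ and $b\ge h$,
\begin{equation}\label{eq:P3}
\P\big(B(\theta),\ |v^\top\theta'|<b\big)\lesssim hb\sum_\pm\min\big(R,\ |r(\theta)\pm r(\theta')|^{-1}\big).
\end{equation}
Indeed, let $\varphi$ be the angle between $\theta$ and $\theta'$. Given $x^\top\theta$, the variable $x^\top\theta'$ is Gaussian with standard deviation at least $\frac12\sin\varphi$. The left side of \eqref{eq:P3} is thus $O(h\min(1,b/\sin\varphi))$. It remains to note that $bR\ge1$, that $\varphi\ge|r(\theta)-r(\theta')|$, and that $\pi-\varphi\ge|r(\theta)+r(\theta')|$.

\subsection{Revealing the samples}

Give each sample an independent Poisson clock of rate $\omega=R/\Gamma$, and perform an SGD step on sample $i$ whenever its clock rings. Let $\theta^t$ be the resulting process, with statistics $m_t,q_t$ and $r_t=r(\theta^t)$. Its successive values at the rings have the law of the SGD iterates. The total rate of rings is $n\omega=DR=d/\eta$.

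A ring of sample $i$ at time $t$ is a \emph{kick} if $|v_i^\top\theta^{t-}|<h$. A kick adds $\beta g_i(\theta^{t-})v_i$ to $\theta$, and other rings have no effect. We distinguish the \emph{first} kick of a sample from its \emph{repeated} kicks. Let $V_t$ now denote the set of samples kicked by time $t$. Let $\cF_t$ be generated by the times, indices and data $(x_i,y_i)$ of the kicks up to time $t$. Then $\theta^t$ is $\cF_t$-adapted. For a generic sample, define
\[
\Lambda_t=\omega\int_0^t\1_{B(\theta^s)}\,\d s,\qquad\pi_t=\frac{e^{-\Lambda_t}}{\E_0\,e^{-\Lambda_t}},
\]
where $\E_0$ averages over the generic sample with the path held fixed.

\begin{lem}\label{lem:posterior}
Given $\cF_t$, the samples $i\notin V_t$ are i.i.d., with density $\pi_t$ relative to their original law. The same holds when $t$ is the time of the $k$-th kick.
\end{lem}
\begin{proof}
Given the data, the kicks of sample $i$ have intensity $\omega\1\{|v_i^\top\theta^{s-}|<h\}$. The path of $\theta$ is a function of the history recorded in $\cF_t$. The likelihood of this history therefore depends on a sample $i\notin V_t$ only through the factor $e^{-\Lambda_t}$, evaluated at that sample. Bayes' rule gives the claim. The same factorization applies to a history ending at the $k$-th kick.
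\end{proof}

Intensities in a smaller filtration are obtained by conditional expectation \cite{Bre81}. Thus, in the filtration $\cF_t$, the sum of a function $\psi$ of the sample over first kicks has compensator rate
\begin{equation}\label{eq:intensity}
DR\;\E_0[\psi\varrho_t;\,B(\theta^t)],\qquad\varrho_t=(1-|V_t|/n)\,\pi_t .
\end{equation}
Repeated kicks occur at total rate $\omega N_t(h)$, where
\[
N_t(b)=\#\{i\in V_t:|v_i^\top\theta^t|<b\}.
\]

Let $T$ be the minimum of $\tau_1$ and the first time at which one of the following conditions fails:
\begin{enumerate}[({H}1)]
\item $|m_t-\bar m_t|<\eps/8$ and $|q_t-1|<\sqrt\beta$;
\item $|V_t|<n/\sqrt\Gamma$;
\item $I_t:=\sup_{a\in\R}\int_0^t\min(R,|r_s-a|^{-1})\,\d s<\ell^2$;
\item $N_t(3h)<\sqrt\Gamma\,d/J$.
\end{enumerate}
We will show that all four conditions still hold at time $T$, with probability $1-o(1)$. Note that $\theta^t\in\cK$ for $t<T$.

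\subsection{Estimates on time windows}

\begin{lem}\label{lem:window}
There are constants $C_1\ge1$ and $c_1>0$ such that, for any fixed $\iota>0$ and sufficiently small $\beta_0$, the following hold. For $t<T$, we have $\pi_t\le2$. With probability $1-o(1)$, for all $0\le s<t\le T$:
\begin{enumerate}[(a)]
\item The number of kicks in $(s,t]$ is at most $C_1D\max(t-s,h)$.
\item If $t-s\ge h$, the sum of $g^2$ over first kicks in $(s,t]$ is at least $c_1D(t-s)$.
\item $\big|m_t-m_s-\int_s^tF(m_u)\,\d u\big|\le\iota\max(t-s,h)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $t<T$. By \eqref{eq:P1}, $\E_0\Lambda_t\lesssim\omega h=1/\Gamma$. Hence $\pi_t\le2$, and (H2) gives $|\varrho_t-1|\lesssim\Gamma^{-1/2}+\min(\Lambda_t,1)$. By \eqref{eq:P3} and (H3),
\[
\E_0[\Lambda_t;\,B(\theta^t)]\lesssim\omega h^2I_t\le h\ell^2/\Gamma,
\qquad\text{so}\qquad
\E_0[(\varrho_t-1)^2;\,B(\theta^t)]\lesssim h\ell^2/\Gamma .
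\]
Let $\psi\in\{1,g^2,gw\}$. By Cauchy--Schwarz and \eqref{eq:P1}, replacing $\varrho_t$ by $1$ changes \eqref{eq:intensity} by $O(D\ell/\sqrt\Gamma)$.

By (H4), repeated kicks have rate at most $\omega\sqrt\Gamma\,d/J=D/\sqrt\Gamma$. On $\cE$, Lemma \ref{lem:static}(a) bounds their rate weighted by $|w_i|$ by $O(D\sqrt{\ell/\Gamma})$.

We can now estimate the three compensators.
\begin{itemize}
\item By \eqref{eq:P1}, the total rate of kicks is $O(D)$.
\item By \eqref{eq:P1}, \eqref{eq:P2} and Cauchy--Schwarz, $R\,\E_0[g^2]\gtrsim(R\,\E_0[gw])^2\gtrsim1$. The sum in (b) therefore has compensator rate $\gtrsim D$.
\item A kick changes $m$ by $gw/D$. By \eqref{eq:P2} and (H1), on $\cE$ the compensator rate of $m$ is within $\iota/4$ of $F(m_t)$ for small $\beta_0$.
\end{itemize}

It remains to bound the martingale parts, stopped at $T$. Clip $w$ at $\pm\log d$. This does not affect any kick on $\cE$, and by \eqref{eq:P1} it changes \eqref{eq:intensity} by $O(D/\log d)$. We use Freedman's inequality in the form of \cite[Lemma 2.1]{vdG95}: a martingale with jumps at most $a$ and predictable variation at most $b$ reaches $\pm x$ with probability at most $2\exp(-x^2/(2ax+2b))$.

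Divide $[0,\tau_1]$ into $O(R)$ cells of length at most $h$. On each cell, the compensated sums have jumps at most $\log d$ and predictable variation $O(Dh\log^2d)$. Since $Dh\ge d^\delta$, with probability $1-o(1)$ they oscillate by $o(Dh)$ on all cells simultaneously. The window $(s,t]$ meets at most $3\max(t-s,h)/h$ cells, so (a)--(c) follow.
\end{proof}

\begin{lem}\label{lem:H123}
With probability $1-o(1)$, conditions (H1)--(H3) hold for all $t\le T$.
\end{lem}
\begin{proof}
We work on $\cE$ and on the event of Lemma \ref{lem:window}. A kick changes $\|\theta\|^2$ by at most $\frac32\beta^2+2\beta h\le4\beta^2$ in absolute value. Part (a) of that lemma gives
\[
|q_t-q_s|\lesssim\beta\max(t-s,h),\qquad|V_t|\lesssim D=n/\Gamma .
\]
Part (c) and Gr\"onwall's inequality give $|m_t-\bar m_t|\lesssim\iota+o(1)$. For small $\iota$ and $\beta_0$, these bounds imply (H1) and (H2).

Since $F$ is bounded below on $[-1+\eps/8,1-\eps/8]$ and $r=m/\sqrt q$, the same estimates give $r_t-r_s\gtrsim t-s$ whenever $t-s\ge h$. For any $a$, the set $\{s\le T:|r_s-a|\le x\}$ therefore has diameter at most $h+Cx$. Integrating over level sets gives
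\[
I_T\le\tau_1+\int_1^R(h+C/y)\,\d y\lesssim\log(eR)\lesssim\ell ,
\]
which proves (H3).
\end{proof}

\subsection{Revealed samples do not accumulate at the boundary}

\begin{lem}\label{lem:repeat}
With probability $1-o(1)$, condition (H4) holds for all $t\le T$.
\end{lem}
\begin{proof}
Define scales $\mu_j=J^{-2^{-j}}$, so that $\mu_0=1/J$ and $\mu_{j+1}=\sqrt{\mu_j}$. Let $j_*$ be the least index with $\mu_{j_*}\ge\Gamma^{-1/4}$. Since $J\le R\le\Gamma^{1/\delta}$, we have $j_*\le\lceil\log_2(4/\delta)\rceil$. Set $a_{j_*}=j_*+3$ and $a_j=a_{j+1}+j+3$, and define
\[
b_j=3\beta\mu_j\ell^j,\qquad\bar N_j=\ell^{a_j}\,\frac{\mu_j}{\mu_{j_*}}\,d .
\]
We prove by downward induction on $j\le j_*$ that, with probability $1-o(1)$,
\begin{equation}\label{eq:scale}
N_t(b_j)\le\bar N_j\qquad\text{for all }t\le T .
\end{equation}
The case $j=0$ gives the lemma, because $b_0=3h$ and $\bar N_0\le\ell^{a_0}\Gamma^{1/4}d/J$. The pathwise claims below are made on $\cE$ and on the events of Lemmas \ref{lem:window} and \ref{lem:H123}. We never condition on these events when estimating probabilities.

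\medskip
{\bf Step 1: The coarsest scale.} Let $b=b_{j_*}$, so that $3h\le b\le3\beta\ell^{j_*}$. Take a net of the shell $\{\sqrt d/2\le\|\theta\|\le2\sqrt d\}$ with mesh $hd/(3\sqrt n)$. By \eqref{eq:params}, it may be chosen with $e^{O(d\ell)}$ points. If $\theta'$ is the net point closest to $\theta^t$, then $\|Z(\theta^t-\theta')\|^2\le h^2d$. At most $d$ samples therefore have $|v_i^\top(\theta^t-\theta')|\ge h$, and
\[
N_t(b)\le d+Y(\theta'),
\]
where $Y(\theta')$ counts the first kicks in $[0,T]$ with $|v^\top\theta'|<2b$.

For fixed $\theta'$, \eqref{eq:intensity}, \eqref{eq:P3} and (H3) bound the compensator $\bar Y$ of this count by $O(Db\ell^2)=O(d\ell^{j_*+2})$. The process $\exp(Y-(e-1)\bar Y)$ is a supermartingale, so
\[
\P\big(Y(\theta')>\tfrac12d\ell^{j_*+3}\big)\le\exp\big(-\tfrac14d\ell^{j_*+3}\big).
\]
A union bound over the net proves \eqref{eq:scale} for $j=j_*$.

\medskip
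{\bf Step 2: The displacement over a short window.} Let $j<j_*$, and assume \eqref{eq:scale} for $j+1$. Write $\mu=\mu_j<\Gamma^{-1/4}$, and set
\[
\Delta=\beta\mu\ge h,\qquad k=\lceil2C_1\mu d\rceil\ge d^\delta .
\]
Then $D\Delta=\mu d$. Also $n/k\le\Gamma R$, so $\rho(k)\lesssim\mu\ell$, which is small.

If $t\le\Delta$, then $N_t(b_j)\le|V_t|\le k\le\bar N_j$. Otherwise choose $s\in\Delta\Z_{\ge0}$ with $\Delta\le t-s\le2\Delta$, and let $S$ be the set of samples kicked in $(s,t]$. Then
\[
\theta^t-\theta^s=\beta\sum_{l\in S}c_lv_l,
\]
where $c_l\ge0$ is the sum of the values of $g$ at the kicks of $l$ in this window. By Lemma \ref{lem:window},
\begin{equation}\label{eq:coef}
|S|\le k,\qquad\|c\|_1\le k,\qquad\sum_{l\notin V_s}c_l^2\ge c_1\mu d .
\end{equation}

We claim that $\|c\|^2\le100k$. Let $c^u$ be the coefficient vector accumulated over $(s,u]$, and let $f_i=\sup_{u\le t}|(Gc^u)_i|$. Let $u\le u'$ be the times of the first and last kicks of $i$ in the window. Both $v_i^\top\theta^{u-}$ and $v_i^\top\theta^{u'-}$ lie in $(-h,h)$, and their difference is
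\[
\beta\big(\|v_i\|^2c_i^{u'-}+(Gc^{u'-})_i-(Gc^{u-})_i\big).
\]
Since $h\le\beta$, this gives $c_i\le c_i^{u'-}+1\le5+4f_i$. Lemma \ref{lem:max} then yields $\|c\|^2\le50k+C\rho(k)\|c\|^2$, which proves the claim.

Round each $c_l$ up to a multiple $c_l'$ of $\mu$, so that $\|c-c'\|^2\le\mu^2k$. By Lemma \ref{lem:static}(b),
\[
\|Gc\|_{(k)}^2\lesssim\mu\ell k,\qquad\|G(c-c')\|_{(k)}^2\lesssim\mu^3\ell k .
\]
Thus fewer than $k$ indices have $|(Gc)_i|\ge\sqrt\mu\,\ell$, and fewer than $k$ have $|(G(c-c'))_i|\ge\mu$. Discard these indices and those in $S$, at most $3k$ in all. Note that $b_j+\beta\sqrt\mu\,\ell\le b_{j+1}$ and $\beta\mu\le b_j$. Every remaining index counted by $N_t(b_j)$ therefore belongs to
\[
W_s=\{i\in V_s:|v_i^\top\theta^s|<b_{j+1}\}
\]
and satisfies
\begin{equation}\label{eq:hit}
\Big|v_i^\top\theta^s+\beta\,v_i^\top\sum_lc_l'v_l\Big|<2b_j .
\end{equation}

{\bf Step 3: Anti-concentration.} Let $p=\lceil\bar N_{j+1}\sqrt\mu\,\ell^{j+2}\rceil$. Then $p\gtrsim k\ell^2$ and $p+3k\le\bar N_j$. Since $\mu/\mu_{j_*}\le\sqrt\mu\le\Gamma^{-1/8}$, we also have $\rho(p)\le c_0$. It suffices to show that fewer than $p$ indices of $W_s$ satisfy \eqref{eq:hit}. We prove this simultaneously for all possible values of $c'$.

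Fix $s\in\Delta\Z_{\ge0}$. Condition on $\cF_s$, on the $\cF_s$-measurable event that $s<T$ and $|W_s|\le\bar N_{j+1}$. Let $\mathcal C$ be the set of vectors $c'\in(\mu\Z_{\ge0})^n$ with at most $k$ non-zero entries, with $\|c'\|_1\le2k$, and with $\sum_{l\notin V_s}(c_l')^2\ge c_1\mu d$. By \eqref{eq:coef}, it contains the vector from Step 2. Its size satisfies
\[
|\mathcal C|\le(en/k)^k(3e/\mu)^k\le e^{Ck\ell}.
\]

Fix $c'\in\mathcal C$, and a set $U\subset W_s$ of size $p$ with $Z_UZ_U^\top\succeq\frac12\Id$. The latter condition is $\cF_s$-measurable, and on $\cE$ it holds for every such $U$. Since $v=\pm x$, the original law of $v$ has density at most $2$ relative to $\cN(0,\Id/d)$. By Lemma \ref{lem:posterior} and $\pi_s\le2$, the vectors $v_l$ with $l\notin V_s$ and $c_l'\ne0$ have joint density at most $4^k$ relative to independent $\cN(0,\Id/d)$ vectors.

Under this Gaussian law, the expressions inside the absolute value in \eqref{eq:hit}, for $i\in U$, form a Gaussian vector with covariance
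\[
\frac{\beta^2}{d}\sum_{l\notin V_s}(c_l')^2\;Z_UZ_U^\top\succeq\tfrac12c_1\beta^2\mu\,\Id .
\]
Bounding its density, we find that \eqref{eq:hit} holds for all $i\in U$ with conditional probability at most
\[
4^k\Big(\frac{Cb_j}{\beta\sqrt\mu}\Big)^p=4^k\big(3C\sqrt\mu\,\ell^j\big)^p .
\]
There are at most $(e\bar N_{j+1}/p)^p$ choices of $U$. Summing over $U$ and $c'$ gives a total probability of at most $e^{C'k\ell}(C'/\ell^2)^p\le e^{-p}$. Finally, $p\ge d^\delta$ and there are $O(R)$ values of $s$. This proves \eqref{eq:scale} for $j$, and completes the induction.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
By Lemmas \ref{lem:H123} and \ref{lem:repeat}, the strict inequalities (H1)--(H4) hold at time $T$ with probability $1-o(1)$. The processes $\theta^t$ and $V_t$ are constant on a right neighborhood of $T$, and $\bar m_t$ and $I_t$ are continuous. Hence $T=\tau_1$.

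Rings occur at rate $d/\eta$, so ring number $\lfloor\tau_*d/\eta\rfloor$ occurs at a time $t$ that converges to $\tau_*<\tau_1$ in probability. At that time, (H1) gives
\begin{equation}\label{eq:final}
r_t\ge\frac{1-5\eps/8-o(1)}{\sqrt{1+\eps/16}}\ge1-\frac{3\eps}4 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Here $\zeta_0=o(1)$. Theorem \ref{thm:freeze} gives (c) and the first claim of (b). Proposition \ref{prop:freeze} also gives $\int_0^\infty\bar\eta^tg_i(\theta^t)\,\d t<\infty$ for each $i$. If $\int_0^\infty\bar\eta^t\d t=\infty$, continuity of $g_i$ forces $g_i(\theta^\infty)=0$ for all $i$. The limit is then a critical point.

For (a), apply Theorem \ref{thm:learn} with $\delta/2$ in place of $\delta$, and with $J=d^{1-\delta/2}$. By \eqref{eq:final}, the last iterate has correlation at least $1-3\eps/4$. We bound the number of samples with $|v_i^\top\theta|\le2h$ at this iterate.

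By (H4), at most $\sqrt\Gamma\,d/J\le n/R$ of them are revealed. At the time of any kick before $T$, Lemma \ref{lem:posterior} and $\pi_t\le2$ show that the number of unrevealed ones is conditionally dominated by a binomial variable of mean $O(n/R)$. Since $n/R\ge d^\delta$ and there are $O(D)$ kicks, this number is $O(n/R)$ at all such times, with probability $1-o(1)$.

Proposition \ref{prop:freeze} therefore applies to gradient flow started from the last iterate, with jump size $0$, $s=\lceil Cn/R+\sqrt d\rceil$ and $\varkappa=o(1)$. The flow moves by at most $\sqrt d/R$, which changes the correlation by $o(1)$. As above, it converges to a critical point.
\end{proof}

\end{document}
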